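\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf On Optimal Monotone $k$-Submodular Knapsack Maximization with Linearly Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a non-negative monotone $k$-submodular function $f$ on $n$ items, to be maximized under a knapsack constraint. For every $k\ge2$ and every fixed $\eps>0$, we give a deterministic algorithm with ratio $\min\{1-\frac1e,\frac{k}{2k-1}\}-\eps$ that evaluates $f$ only $O(nk)$ times. The ratio is optimal up to $\eps$, and the number of queries is optimal up to a factor that depends on $\eps$ alone. This improves the ratio $\frac12-\frac1{2e}$ with $O(n^4k^3)$ queries of Tang, Wang and Chan (2022), and the ratio $\frac12$ with $O(n^3k^2)$ queries of Wang (2025).
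\end{abstract}

\section{Introduction}

In $k$-submodular maximization, one selects items and gives each selected item one of $k$ indices. An index may be the type of sensor installed at a site, or the topic promoted by a user of a social network \cite{OY15}. When the items have different costs, a budget on the selection is a knapsack constraint.

Let $V$ be a set of $n$ items, let $[k]=\{1,\dots,k\}$, and let $(k+1)^V$ be the family of $k$-tuples of pairwise disjoint subsets of $V$. For two such tuples $\mathbf x=(X_1,\dots,X_k)$ and $\mathbf y=(Y_1,\dots,Y_k)$, the $i$-th components of $\mathbf x\sqcap\mathbf y$ and $\mathbf x\sqcup\mathbf y$ are $X_i\cap Y_i$ and $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$, respectively. Following \cite{HK12}, $f:(k+1)^V\to\mathbb R$ is \emph{$k$-submodular} if
$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcup\mathbf y)+f(\mathbf x\sqcap\mathbf y)\qquad\text{for all }\mathbf x,\mathbf y.$$
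It is \emph{monotone} if enlarging the components never lowers its value. A monotone function is $k$-submodular exactly when it is \emph{orthant submodular}, meaning that the gain from putting a new item into a given component can only fall as the tuple grows \cite{WZ16}.

Tang, Wang and Chan \cite{TWC22} gave a deterministic $(\frac12-\frac1{2e})$-approximation for the monotone knapsack problem with $O(n^4k^3)$ queries, and asked for a ratio that degrades smoothly with $k$. In this paper we obtain the best ratio and the best query complexity at the same time. Put
$$\alpha_k=\min\Big\{1-\frac1e,\ \frac{k}{2k-1}\Big\},$$
so that $\alpha_2=1-\frac1e$, $\alpha_3=\frac35$, $\alpha_4=\frac47$, and so on. We give a deterministic $(\alpha_k-\eps)$-approximation with $O(nk\,\eps^{-2}\log\frac1\eps)+2^{\poly(1/\eps)}n$ queries (see Theorem \ref{thm:main}). The first term alone suffices for the ratio $\frac12-\eps$ (see Theorem \ref{thm:half}). Polynomially many queries cannot give $\alpha_k+\eps$, and every constant ratio needs $\Omega(nk)$ queries (see Section \ref{sec:opt}).

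\medskip\noindent\textbf{Related works.} We review the results closest to ours and the techniques that we borrow.

\noindent\emph{Submodular knapsack.} For $k=1$, Sviridenko \cite{Svi04} obtained the ratio $1-\frac1e$, which is optimal for polynomially many queries \cite{NW78}. Ene and Nguyen \cite{EN19}, building on Badanidiyuru and Vondr\'ak \cite{BV14}, gave a randomized $(1-\frac1e-\eps)$-approximation in nearly linear time. From these two papers we take decreasing thresholds, and the idea of replacing an optimal item by the cheapest item that has a guessed marginal gain. Greedy+Max has ratio $\frac12$ \cite{YZA20}. Li \emph{et al.} \cite{LFKK22} turned it into a $(\frac12-\eps)$-approximation with linearly many queries, using a one-pass estimate of the optimum (see also \cite{Kuh21}). Buchbinder and Feldman \cite{BF24} derandomized continuous algorithms by sampling constantly many sets instead of single items, and by splitting items greedily into several parts. We use both devices.

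\noindent\emph{$k$-submodular maximization.} Without constraints, the greedy algorithm has ratio $\frac12$ for monotone functions \cite{WZ16}. Iwata \emph{et al.} \cite{ITY16} achieved $\frac k{2k-1}$ with a randomized algorithm, which Oshima \cite{Osh17} derandomized, and Chen \cite{Che26} proved that this ratio is optimal. The ratio $\frac12$ is also known under a total size constraint \cite{OY15} and under a matroid constraint \cite{Sak17}.

Under a knapsack constraint, the ratio of \cite{TWC22} was raised to $0.4$ by its authors, to $\frac12(1-e^{-2})$ by Xiao \emph{et al.} \cite{XLZL23}, and to $\frac12-\eps$ by Zhou \emph{et al.} \cite{ZHW25}. Wang \cite{Wan25} obtained $\frac12$ with $O(n^3k^2)$ queries and $\frac12-\eps$ with $\tilde O(n^2k^2)$ queries, and asked whether $\frac12$ can be exceeded for small $k$, a question left open even for unit costs. With $O(nk)$ queries, the best published ratio that we know is $\frac13-\eps$ \cite{HPT24}. For non-monotone functions, Chen \emph{et al.} \cite{CCG26} recently reached $\frac12$ (see also \cite{Agg26,CGJY26}). Their potential adds to the current value a budget-dependent multiple of the value still missing, and ours has the same general form.

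\section{Preliminaries}

As in \cite{TWC22}, we write a tuple as a set $S$ of pairs $(a,i)\in V\times[k]$ with distinct items, and call it a \emph{solution}. Its set of items is $U(S)$. Every item $a$ has a cost $c_a>0$, and $c(\cdot)$ denotes the total cost of a pair, a solution or a set of items. For solutions $R$ and $X$, let
$$R[X]=\{(a,i)\in R: a\in U(X)\},\qquad R-X=R\setminus R[X].$$

Call $g$ \emph{admissible} if it is monotone, $k$-submodular and $g(\varnothing)=0$. On the subsets of one solution, such a function is monotone and submodular in the ordinary sense. The function $g_S(Y)=g(S\cup Y)-g(S)$ is admissible on the items outside $U(S)$, and convex combinations of admissible functions are admissible. We write $\Delta_{a,i}(S)=g_S(\{(a,i)\})$ when $g$ is clear, and set $\Delta_{a,i}(S)=0$ if $a\in U(S)$.

An ordered solution is \emph{greedy} if each item has an index of largest marginal gain with respect to the preceding pairs. The first lemma is the exchange argument of \cite{WZ16,OY15}.

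\begin{lemma}\label{lem:greedy}
Let $S$ be greedy for an admissible $g$, and let $\gamma_a$ be the gain of item $a$ when it was added. Every solution $A$ satisfies
$$g(A)\le g(S)+\sum_{a\in U(A)\cap U(S)}\gamma_a+g_S(A-S)\le 2g(S)+\sum_{(a,i)\in A-S}\Delta_{a,i}(S).$$
\end{lemma}
\begin{proof}
Let $S_t$ be the prefix of length $t$, let $a$ be its last item, and put $H_t=S_t\cup(A-S_t)$. If $a\notin U(A)$, then $H_t\supseteq H_{t-1}$. If $(a,i)\in A$, then $S_{t-1}\subseteq H_{t-1}\setminus\{(a,i)\}\subseteq H_t$, so $g(H_{t-1})-g(H_t)\le\Delta_{a,i}(S_{t-1})\le\gamma_a$. Summing over $t$ gives the first inequality, and submodularity gives the second.
\end{proof}

A \emph{weighting} of a solution $R$ for $g$ is a vector $w\in\mathbb R_{\ge0}^R$ with $w(A)\le g(A)$ for all $A\subseteq R$. For example, the marginal gains along any ordering of $R$ form a weighting with $w(R)=g(R)$. The next lemma updates a weighting when a set $X$ is selected with probability $p$. It rests on Edmonds' tight-set argument for polymatroids \cite{Edm70}.

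\begin{lemma}\label{lem:weight}
Let $w$ be a weighting of $R$ for an admissible $g$, let $X$ be a solution, and let $p\in[0,1]$. Put $g'=(1-p)g+p\,g_X$ on the items outside $U(X)$. Then $R'=R-X$ has a weighting $w'\le w$ for $g'$ with
$$w'(R')\ge w(R')+p\,w(R\cap X)-p\,g(X).$$
\end{lemma}
\begin{proof}
Take a weighting $w'\le w$ of $R'$ for $g'$ with the largest total. The sets $A$ with $w'(A)=g'(A)$ are closed under union by submodularity. Let $A$ be the largest one. By maximality, $w'=w$ outside $A$, so $w'(R')=g'(A)+w(R'\setminus A)$. Moreover $g(A\cup X)\ge g(A\cup(R\cap X))\ge w(A)+w(R\cap X)$. Hence $g'(A)\ge w(A)+p\,w(R\cap X)-p\,g(X)$.
\end{proof}

A few optimal items may use almost the whole budget, and the cost of the others is then on an unknown scale. A binary search for this scale would take a superlinear number of queries. We use the following procedure instead.

\begin{lemma}\label{lem:cover}
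For an admissible $g$ and $v>0$, there is a deterministic procedure $\textsc{Cover}(g,v)$ with $O(nk)$ queries that either fails or returns a greedy solution $Z$ with $g(Z)\ge v/4$. If a solution $A$ has $g(A)\ge v$, then the procedure does not fail, and $c(Z)\le 8c(A)$.
\end{lemma}
\begin{proof}
Build a greedy solution $P^*$ on all items, in order of non-decreasing cost. Fail if $g(P^*)<v/4$; by Lemma \ref{lem:greedy}, no such $A$ exists in that case. Otherwise let $Z$ be the shortest prefix of value at least $v/4$, and let $\beta$ be the cost of its last item. Then $c(Z)\le n\beta$. Also $\beta\le c(A)$, because by Lemma \ref{lem:greedy} the items of $A$ cannot all precede that last item.

We improve $Z$ by a \emph{test} with parameters $\beta$ and an integer $m\ge1$. Let $Y$ be the longest prefix of $P^*$ of cost at most $m^2\beta$. Every later item costs more than $m^2\beta/n$. Divide the later items of cost at most $\beta$ into $O(\log n)$ classes, in each of which the costs differ by a factor of at most $2$. Cut the classes into a total of $n/m+O(\log n)$ blocks of at most $m$ items. Scan the blocks $Q$ as long as $g(Y)<v/4$. If
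$$\max_{i\in[k]}g_Y(Q\times\{i\})\ge \frac{v\,c(Q)}{4m\beta},$$
accept $Q$ and append its items to $Y$ greedily. The test succeeds if $g(Y)\ge v/4$ at the end.

By Lemma \ref{lem:greedy}, an accepted block gains at least $v\,c(Q)/(8m\beta)$. So the accepted blocks other than the last cost at most $2m\beta$ in total, and the last costs at most $m\beta$. Therefore $c(Y)\le4m^2\beta$, and the accepted blocks contain at most $3n/m$ items. The test thus takes $O(k(n/m+\log n))$ queries.

If the test fails, then $c(A)>\beta$. Indeed, suppose that $c(A)\le\beta$. The item of each $(a,i)\in A-Y$ then lies in a rejected block of cost at most $2mc_a$, so $\Delta_{a,i}(Y)\le vc_a/(2\beta)$. Lemma \ref{lem:greedy} gives $g(A)<v/2+v/2$, a contradiction.

Now let $m$ run through the powers of two from $2^{\lceil\log_2n\rceil}$ down to $1$. While $c(Z)>4m^2\beta$, run the test; set $Z\leftarrow Y$ if it succeeds, and double $\beta$ if it fails. This preserves $\beta\le2c(A)$. Each value of $m$ starts with $c(Z)\le16m^2\beta$, so it needs at most two tests. The total number of queries is $O(k(n+\log^2n))=O(nk)$, and at the end $c(Z)\le4\beta\le8c(A)$.
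\end{proof}

\section{Knapsack constraint}

Let $k\ge2$ and $0<\eps<\frac12$. Given a budget $B$ and a value oracle for a non-negative monotone $k$-submodular function $f$, we wish to approximate
$$\OPT=\max\{f(S): c(S)\le B\}.$$
We count queries and assume exact arithmetic. Let $T$ be an optimal solution. We may assume that $f(\varnothing)=0$ and that $c_a\le B$ for all $a$. The non-negative integer costs of \cite{TWC22} reduce to positive costs: replace zero costs by $\frac1{2n}$, and $B$ by $\lfloor B\rfloor+\frac12$.

We first estimate $\OPT$ in the manner of \cite{Kuh21,LFKK22}. Scan the items once, and add $a$ with its best index to an initially empty $Z$ if the gain is at least $c_af(Z)/B$. Lemma \ref{lem:greedy} gives $\OPT\le3f(Z)$. Conversely, $f(Z)\le4\OPT$. This is clear if $Z$ is feasible. Otherwise the shortest suffix $Z'$ with $c(Z')>B$ is a union of two feasible solutions, and $f(Z')\ge f(Z)-f(Z\setminus Z')\ge f(Z\setminus Z')$, so $f(Z)\le2f(Z')\le4\OPT$. If $f(Z)=0$ we return $\varnothing$. Otherwise we divide $f$ by $3f(Z)$. After these $O(nk)$ queries,
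\begin{equation}\label{eq:norm}
\tfrac1{12}\le\OPT\le1 .
\end{equation}

\subsection{Large $k$}

For large $k$, the ratio $\alpha_k$ is close to $\frac12$. Algorithm \ref{alg:half} runs a threshold version of Greedy+Max \cite{YZA20,LFKK22} at the scales found by \textsc{Cover}. Let $\delta=\eps/30$. For an ordered feasible solution $Y$, the routine $\textsc{Augment}(Y)$ records $Y$. For each integer $0\le j\le f(Y)/\delta$, it also takes the shortest prefix of $Y$ with value at least $j\delta$, and records all its feasible extensions by one pair.

\begin{algorithm}[ht]
\caption{\bf Greedy+Max at several scales}\label{alg:half}
\begin{algorithmic}[1]
\STATE $S\leftarrow\varnothing$
\WHILE{$c(S)\le B$}
\STATE $\textsc{Augment}(S)$
\STATE $Z\leftarrow\textsc{Cover}(f_S,\delta)$; leave the loop if it fails
\STATE $d\leftarrow c(S\cup Z)$, $Y\leftarrow S$
\FOR{$\tau=\frac{20}{d}(1+\delta)^{-j}$, $j=0,1,\dots$, ending with the first value that is at most $\delta^2/d$}
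\STATE scan the items $a\notin U(Y)$; append $a$ with its best index if $c(Y)+c_a\le B$ and the gain is at least $\tau c_a$
\ENDFOR
\STATE $\textsc{Augment}(Y)$; append $Z$ to $S$
\ENDWHILE
\RETURN the best recorded solution
\end{algorithmic}
\end{algorithm}

Every completed iteration raises $f(S)$ by at least $\delta/4$, so there are $O(1/\delta)$ iterations. Each takes $O(nk\,\delta^{-1}\log\frac1\delta)$ queries.

\begin{theorem}\label{thm:half}
Algorithm \ref{alg:half} has ratio $\frac12-\eps$ and makes $O(nk\,\eps^{-2}\log\frac1\eps)$ queries.
\end{theorem}
\begin{proof}
Let $\ALG\le1$ be the value returned. If $P$ is a prefix of a solution passed to \textsc{Augment}, and a pair $o$ satisfies $c(P)+c(o)\le B$ or has its item in $U(P)$, then
\begin{equation}\label{eq:aug}
f(P)+\Delta_o(P)\le\ALG+\delta .
\end{equation}
To see this, take $j=\lfloor f(P)/\delta\rfloor$ and use orthant submodularity.

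Let $o^*$ be a most expensive pair of $T$, and let $r=c(T)-c(o^*)$. Consider the last iteration that starts with $c(S)\le\delta r$. Both $S$ and $Y$ are greedy, and $c(S)+c(o)\le B$ for every $o\in T$. Put $A=(T\setminus\{o^*\})-S$. If $f_S(A)<\delta$, then Lemma \ref{lem:greedy} and \eqref{eq:aug} give
$$\OPT\le2f(S)+\Delta_{o^*}(S)+\delta\le2\ALG+2\delta.$$
Otherwise $r>0$, and \textsc{Cover} succeeds with $c(Z)\le8r$. By the choice of the iteration, $\delta r<d\le9r$. Hence the first threshold exceeds $2/r$, and the last is below $\delta/r$. Consider the final $Y$ of this iteration.

\emph{Case 1: $c(Y)+c(o)\le B$ for all $o\in T-Y$.} These pairs failed the last threshold, so $\Delta_o(Y)\le\delta c(o)/r$. As above, $\OPT\le2f(Y)+\Delta_{o^*}(Y)+\delta\le2\ALG+2\delta$.

\emph{Case 2: otherwise.} Let $P'\supseteq S$ be the shortest prefix of $Y$ for which some $o\in T-P'$ has $c(P')+c(o)>B$. Then $P'\ne S$ and
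$$c(P')>c(T)-c(o)\ge r.$$
Let $P$ be $P'$ without its last pair, and let $\tau$ be the threshold at which that pair was added. Every item $a$ of $P'\setminus S$ had gain $\gamma_a\ge\tau c_a$. Thus $1\ge f(P')\ge\tau(1-\delta)r$, so $\tau\le2/r$. In particular, $\tau c(S)\le2\delta$, and $\tau$ is not the first threshold. Every $o'\in T-P$ fits with $P$, so it failed the preceding threshold, and $\Delta_{o'}(P)\le(1+\delta)\tau c(o')$.

Let $I=U(T)\cap U(P)$ and $\gamma(I)=\sum_{a\in I}\gamma_a$. The pairs of $T-P$ other than $o$ cost $c(T)-c(o)-c(I)<c(P')-c(I)$. Also $\tau(c(P')-c(I))\le f(P')-\gamma(I)+\tau c(S)$. By Lemma \ref{lem:greedy} and \eqref{eq:aug},
\begin{align*}
\OPT&\le f(P)+\Delta_o(P)+\gamma(I)+(1+\delta)\big(f(P')-\gamma(I)+2\delta\big)\\
&\le\ALG+\delta+(1+\delta)(\ALG+2\delta)\le2\ALG+5\delta .
\end{align*}
In all cases, \eqref{eq:norm} yields $\ALG\ge(\frac12-30\delta)\OPT$.
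\end{proof}

\subsection{Small $k$}

We now reach $\alpha_k-\eps$, with constants that may depend on $k$. The parameters of this subsection are
$$N=\lceil84/\eps\rceil,\quad \delta=1/N,\quad L=600N^4,\quad M=27kN^3,\quad J=4kM^2LN^3,\quad D=4N+NL+2J.$$
The analysis credits the unused part of $T$ with a fraction $\phi(\rho)$ of its weight, where $\rho$ falls from $1$ to $0$ as the budget is spent, and
$$\phi(\rho)=\kappa(1-e^{-\rho}),\qquad\kappa=\frac{\alpha_k}{1-1/e}\le1 .$$
We abbreviate $\phi=\phi(\rho)$ and $\phi'=\phi'(\rho)$. On $[0,1]$ the function is concave, with $0<\phi'\le1$, $\phi\le\rho$ and $\phi\le\phi(1)=\alpha_k<\frac23$. Its key property is
\begin{equation}\label{eq:phi}
1-\phi+\phi\theta/k\ \ge\ \phi\theta+\phi'(1-\rho\theta)\qquad\text{for all }\rho,\theta\in[0,1],
\end{equation}
where the last term is the product of $\phi'$ and $1-\rho\theta$. Both sides are affine in $\theta$. For $\theta=0$ the claim is $\phi+\phi'=\kappa\le1$. For $\theta=1$ it is $(1-\rho)\phi'+(2-\frac1k)\phi\le1$. The left side of this has derivative $\kappa e^{-\rho}(\rho-\frac1k)$, so it is largest at $\rho=0$ or $\rho=1$. Its values there are $\kappa\le1$ and $(2-\frac1k)\alpha_k\le1$.

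The next lemma chooses the rates at which one item receives the $k$ indices, given its gains $y_i$ and its price $\pi$. The same rates work whether the item is absent from $T$ (column $0$) or has index $j$ in $T$ (column $j$).

\begin{lemma}\label{lem:rate}
Let $\rho\in[0,1]$, $\pi\ge0$ and $y\in\mathbb R^k_{\ge0}$. For $i,j\in[k]$ put
$$b_{i0}=(1+\delta-\phi)y_i-\phi'\pi,\qquad b_{ij}=b_{i0}+\phi'\rho\pi-\phi\,y_j\mathbf 1[i\ne j].$$
There is $u\in\mathbb R^k_{\ge0}$ with $\sum_iu_i\le1$, $\sum_iu_ib_{i0}\ge0$, and $\sum_iu_ib_{ij}\ge\frac\delta3(y_j-\pi)$ for all $j\in[k]$.
\end{lemma}
\begin{proof}
Add a zero row to the matrix $(b_{ij})$, and subtract $\frac\delta3(y_j-\pi)$ from each column $j\in[k]$. By the minimax theorem, it suffices to find a row of non-negative payoff against each distribution $(\theta_0,\dots,\theta_k)$ on the columns. Let $\theta=\sum_{j\ge1}\theta_j$ and $x=\sum_{j\ge1}\theta_jy_j$. If $x\le\theta\pi$, the added row will do.

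Suppose that $x>\theta\pi$, so that $\theta>0$. Choose $i$ to maximize $y_i(1-\phi+\phi\theta_i)$, and let $\mu$ be the maximum. By concavity of $t\mapsto t/(1-\phi+\phi t)$,
$$x\le\mu\sum_{j=1}^k\frac{\theta_j}{1-\phi+\phi\theta_j}\le\frac{\mu\theta}{1-\phi+\phi\theta/k}.$$
Hence $y_i\ge\mu\ge x/3$. With \eqref{eq:phi} and $x/\theta>\pi$, we also get $\mu\ge\phi x+(1-\rho\theta)\phi'\pi$. The payoff of row $i$ is
\[\mu+\delta y_i-\phi x-(1-\rho\theta)\phi'\pi-\tfrac\delta3(x-\theta\pi)\ge0.\qedhere\]
\end{proof}

Such a vector $u$ is found by linear programming, without queries. Given a \emph{scale} $\sigma\ge0$, call an item \emph{light} if its cost is at most $\delta\sigma$, and \emph{heavy} otherwise. Algorithm \ref{alg:split} turns the rates into a short list of solutions on light items, using $O(kMn)$ queries to $g$.

\begin{algorithm}[ht]
\caption{$\textsc{Split}(g,\sigma,\tau,\rho)$}\label{alg:split}
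\begin{algorithmic}[1]
\STATE $C\leftarrow\varnothing$, and $P_{i,m}\leftarrow\varnothing$ for all $i\in[k]$, $m\in[M]$
\FOR{each light item $a$ in the domain of $g$, as long as $\sum_{a'\in C}\bar y_{a'}<2N$}
\STATE $y_{a,i}\leftarrow\max_m\Delta_{a,i}(P_{i,m})$ for all $i$; \ $\bar y_a\leftarrow\max_iy_{a,i}$
\STATE if $\bar y_a\ge\tau c_a$, add $a$ to $C$, and for every $i$ add $(a,i)$ to one part $P_{i,m}$ attaining $y_{a,i}$
\ENDFOR
\IF{$\sum_{a\in C}\bar y_a\ge2N$}
\STATE for $a\in C$, let $u_a$ be the unit vector of an index attaining $\bar y_a$
\ELSE
\STATE for $a\in C$, let $u_a$ be given by Lemma \ref{lem:rate} with $y=(y_{a,i})_i$ and $\pi=\tau c_a$
\ENDIF
\STATE for all $i\in[k]$ and $m,\ell\in[M]$, cut $\{(a,i)\in P_{i,m}:Mu_{a,i}\ge\ell\}$ into pieces of cost at most $2\delta\sigma$, at most one of which costs less than $\delta\sigma$
\RETURN the list of all pieces, with repetitions
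\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:split}
Let $g$ be admissible, $\sigma>0$, $\tau\sigma\ge\delta/L$ and $\rho\in[0,1]$. Then \textsc{Split} returns at most $J$ pieces. Suppose that a solution $R$ on light items has a weighting $w$ for $g$ with $\tau c(R)+\delta\le w(R)\le1$. Put $\chi(X)=c(X)-\rho\,c(R[X])\ge0$. Then some piece $X$ satisfies
\begin{equation}\label{eq:score}
(1+\delta-\phi)\,g(X)-\phi\,w(R[X]\setminus X)-\phi'\tau\chi(X)\ge1/J .
\end{equation}
In particular, $g(X)\ge1/(2J)$.
\end{lemma}
\begin{proof}
We have $c(C)\le2N/\tau+\delta\sigma$. So each of the $kM^2$ sets is cut into at most $2+2N/(\tau\delta\sigma)\le4LN^3$ pieces, which gives the bound $J$. It remains to show that the sum $\Sigma$ of the left side of \eqref{eq:score} over the list is at least $1$. For $a\in C$ define
$$z_{a,i}=(1+\delta-\phi)y_{a,i}-\phi'\tau c_a+
\begin{cases}\phi'\rho\tau c_a-\phi\,w_{a,j}\mathbf 1[i\ne j]&\text{if }(a,j)\in R,\\0&\text{if }a\notin U(R).\end{cases}$$
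A piece $X$ lies in one part, so $g(X)\ge\sum_{(a,i)\in X}y_{a,i}$ by submodularity. The pair $(a,i)$ lies in exactly $\lfloor Mu_{a,i}\rfloor$ pieces. Hence
$$\Sigma\ge\sum_{a\in C}\sum_{i\in[k]}\lfloor Mu_{a,i}\rfloor z_{a,i}.$$

Suppose first that $\sum_{a\in C}\bar y_a\ge2N$. Since $\phi'\le1-\phi$ and $\tau c_a\le\bar y_a$ on $C$, we get $\Sigma\ge M(2N\delta-w(R))\ge1$.

Now suppose that $\sum_{a\in C}\bar y_a<2N$, so that all light items were scanned. For each $j$ we have $\sum_mg(P_{j,m})=\sum_{a\in C}y_{a,j}<2N$, so some part $P_{j,m}$ has value at most $2N/M$. Let $A_j$ consist of the pairs $(a,j)\in R$ with $w_{a,j}>y_{a,j}$. Then $A_j\cup P_{j,m}$ is a solution, because all its pairs have index $j$. Since parts only grow,
$$w(A_j)\le g(A_j\cup P_{j,m})\le\frac{2N}M+\sum_{(a,j)\in A_j}y_{a,j}.$$
Summing over $j$ gives $\xi:=\sum_{(a,j)\in R}\max\{0,w_{a,j}-y_{a,j}\}\le2kN/M$.

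Apply Lemma \ref{lem:rate} to each $a\in C$. Replacing $y_{a,j}$ by $w_{a,j}$ in the last term of $b_{ij}$ loses at most $\xi$ in total. The pairs $(a,j)\in R$ with $a\notin C$ have $y_{a,j}<\tau c_a$. Therefore
$$\sum_{a\in C}\sum_iu_{a,i}z_{a,i}\ge\frac\delta3\sum_{(a,j)\in R}(y_{a,j}-\tau c_a)-\xi\ge\frac\delta3\big(w(R)-\tau c(R)\big)-2\xi\ge\frac{\delta^2}3-\frac{4kN}M .$$
Finally $z_{a,i}\le2y_{a,i}$, so rounding down the numbers $Mu_{a,i}$ loses at most $4kN$. Thus $\Sigma\ge M\delta^2/3-8kN=kN\ge1$.
\end{proof}

Algorithm \ref{alg:search} explores a tree whose size does not depend on $n$. A \emph{node} is a sequence $\nu=((X_1,p_1),\dots,(X_t,p_t))$ of solutions on disjoint sets of items, with probabilities $p_j$. Its length is $|\nu|=t$, and the items outside these solutions are \emph{free}. As in \cite{BF24}, let $\mathbf X$ be the random union that includes each $X_j$ independently with probability $p_j$. For solutions $Y$ on free items, define
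$$F=\mathbb E f(\mathbf X),\qquad g(Y)=\mathbb E f(\mathbf X\cup Y)-F .$$
The function $g$ is admissible, and $O(2^t)$ queries evaluate it exactly. Appending $(X,p)$ to $\nu$, written $\nu+(X,p)$, raises $F$ by $p\,g(X)$ and replaces $g$ by $(1-p)g+p\,g_X$.

\begin{algorithm}[ht]
\caption{\bf Bounded search}\label{alg:search}
\begin{algorithmic}[1]
\STATE call \textsc{Scale} on the empty node, and return the best recorded solution
\item[] \textbf{procedure} $\textsc{Scale}(\nu)$
\STATE for $j=1,\dots,8N$, let $Z_j$ be the output of $\textsc{Cover}(g,\delta)$ on the free items outside $Z_1,\dots,Z_{j-1}$, stopping at the first failure; let $Z_1,\dots,Z_h$ be the solutions found
\STATE for $j=0,\dots,h$, put $d_j=c(Z_1)+\dots+c(Z_j)$ and call $\textsc{Extend}(\nu,d_j/(54N))$
\STATE if $|\nu|<4N$, call $\textsc{Scale}(\nu+(Z_j,1))$ for $j=1,\dots,h$
\item[] \textbf{procedure} $\textsc{Extend}(\nu,\sigma)$
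\STATE record every feasible union of solutions in $\nu$; end this call if $|\nu|\ge D$
\FOR{all $v\in\{0,\frac\delta L,\frac{2\delta}L,\dots,1\}$ and $p,\rho\in\{0,\delta,2\delta,\dots,1\}$}
\STATE list the $L$ cheapest free heavy items $a$ with $\max_ig(\{(a,i)\})\ge v$ (all, if there are fewer)
\STATE call $\textsc{Extend}(\nu+(\{(a,i)\},p),\sigma)$ for every listed $a$ and every $i\in[k]$
\STATE if $v\sigma>0$, call $\textsc{Extend}(\nu+(X,1),\sigma)$ for every $X$ in $\textsc{Split}(g,\sigma,v/\sigma,\rho)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The depth of the recursion and the number of children of a call are both $\poly(k/\eps)$. Each call evaluates $g$ at most $\poly(k/\eps)\,n$ times. So the algorithm makes $2^{\poly(k/\eps)}n$ queries.

\begin{theorem}\label{thm:small}
Algorithm \ref{alg:search} has ratio $\alpha_k-\eps$ and makes $2^{\poly(k/\eps)}n$ queries.
\end{theorem}
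\begin{proof}
We follow one path of the recursion. Along it we keep a solution $R\subseteq T$ on free items, a weighting $w$ of $R$ for $g$, a number $\rho$, and the potential
$$\Psi=F+\phi(\rho)\,w(R).$$
Initially $R=T$, $w(R)=\OPT\le1$ and $\rho=1$, so $\Psi=\alpha_k\OPT$. When $(X,p)$ is appended, we replace $R$ by $R-X$ and update $w$ by Lemma \ref{lem:weight}. No weight ever increases, and $\Psi$ changes by at least
\begin{equation}\label{eq:step}
(1-\phi)\,p\,g(X)-\phi\cdot\big(w(R[X])-p\,w(R\cap X)\big).
\end{equation}

\emph{Step 1: finding the scale.} Order $T$ by non-increasing cost, and call the pairs after the first $N$ the \emph{tail}. Divide $T$ into $N$ classes by position modulo $N$. Remove from $R$ a class of least weight, and let $s$ be its cost. This lowers $\Psi$ by at most $\delta$, and now $c(R)\le B-s$. Each tail pair has a removed pair among its $N$ predecessors, so the tail costs at most $Ns$.

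At a call of \textsc{Scale}, let $j$ be the largest index with $d_j\le\delta s/10$. If $j=8N$, one of the disjoint solutions $Z_\ell$ has $w(R[Z_\ell])\le\delta/8$, and we append it. By \eqref{eq:step}, $\Psi$ changes by at least $\frac13\cdot\frac\delta4-\frac23\cdot\frac\delta8=0$. This case occurs at most $4N$ times, since $4N+1$ such solutions would have total cost at most $s/2\le B$ and value above $1$. So we reach a call with $j<8N$, and the union $S_0$ of the appended solutions has $c(S_0)\le s/2$.

Let $A$ consist of the tail pairs in $R$ whose items are outside $Z_1,\dots,Z_j$.
\begin{itemize}
\item If $w(A)<\delta$, remove $A$ from $R$ and take $\sigma=d_j/(54N)$. The tail pairs left in $R$ cost at most $d_j=54N\sigma$.
\item If $w(A)\ge\delta$, then $g(A)\ge\delta$. By Lemma \ref{lem:cover}, $Z_{j+1}$ exists and costs at most $8Ns$. Thus $\delta s/10<d_{j+1}\le9Ns$. Take $\sigma=d_{j+1}/(54N)$. The tail costs at most $Ns\le540N^3\sigma$.
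\end{itemize}
In both cases $\sigma\le s/6$, and the tail pairs in $R$ cost at most $540N^3\sigma$. We enter \textsc{Extend} with this $\sigma$. Write $R_{\rm h}$ and $R_{\rm l}$ for the heavy and light pairs of the current $R$. Counting the at most $N$ pairs outside the tail separately, we have at this moment
\begin{equation}\label{eq:start}
\Psi\ge\alpha_k\OPT-2\delta,\qquad c(S_0)+c(R)+3\sigma\le B,\qquad |R_{\rm h}|\le L,\qquad c(R_{\rm l})+\sigma\le L\sigma .
\end{equation}
If $\sigma=0$, then $R$ has no tail pairs and no light pairs, so \eqref{eq:start} holds in that case too. Denote the present $R$ by $R^0$, and give each $o\in R^0_{\rm h}$ an empty \emph{slot}.

\emph{Step 2: the rounds.} We perform $N$ rounds. A round first lowers $\rho$ by $\delta$. Below, $\rho$, $\phi$ and $\phi'$ refer to the new value. Let $W$ be the total weight at the start of the round, and let $W'=W'_{\rm h}+W'_{\rm l}$ be the total weight at its end, divided into heavy and light pairs. By concavity, lowering $\rho$ decreases $\Psi$ by at most $\delta\phi'W$.

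The round continues with one \emph{heavy move} for each $o\in R_{\rm h}$ in turn. Let $v$ be the current $w_o$ rounded down to a multiple of $\delta/L$. Since $g(\{o\})\ge w_o\ge v$, the item of $o$ is eligible for the list of heavy items made for $v$.
\begin{itemize}
\item If it is listed, append $(\{o\},\rho+\delta)$, which removes $o$ from $R$. By \eqref{eq:step}, $\Psi$ rises by at least $(\rho+\delta-\phi)w_o\ge\delta w_o$.
\item Otherwise the list has $L$ items of cost at most $c(o)$, and one of them, $a$, is outside $U(R)$. Append $(\{(a,i)\},\delta)$, where $g(\{(a,i)\})\ge v$. Then $\Psi$ rises by at least $(1-\phi)\delta v\ge\delta\phi'w_o-\delta^2/L$.
\end{itemize}
In either case, put the appended pair into the slot of $o$. Together, the heavy moves of the round raise $\Psi$ by at least $\delta\phi'W'_{\rm h}-\delta^2$.

The round ends with \emph{light moves}. Fix $r=c(R_{\rm l})+\sigma$ at the start of the round, so that $\sigma\le r\le L\sigma$. We make light moves as long as $w(R_{\rm l})\ge2\delta$ and the sum of their values $\chi(X)$ in this round is below $\delta r$. The first condition implies $\sigma>0$. For each move, let $\tau$ be the largest multiple of $\delta/(L\sigma)$ with $\tau r\le w(R_{\rm l})-\delta$. Then
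$$\delta/L\le\tau\sigma\le1,\qquad \tau r\ge w(R_{\rm l})-2\delta\ge W'_{\rm l}-2\delta .$$
Lemma \ref{lem:split} applies to $R_{\rm l}$, and we append $(X,1)$ for a piece $X$ that satisfies \eqref{eq:score}. By \eqref{eq:step}, $\Psi$ changes by at least $\phi'\tau\chi(X)-\delta g(X)$. When the light moves stop,
$$\sum\tau\chi(X)\ge\delta(W'_{\rm l}-2\delta),$$
because either the right side is negative or $\sum\chi(X)\ge\delta r$. Hence, if $F$ grows by $\Gamma$ during the round, the total change of $\Psi$ in the round is at least
\begin{equation}\label{eq:round}
-\delta(W-W')-3\delta^2-\delta\Gamma .
\end{equation}

\emph{Step 3: feasibility.} We claim that at every node of Step 2, some feasible union of its solutions has value at least $F$.

Let $K$ be the total cost of all light moves so far, plus $\rho\,c(R_{\rm l})$. Initially $K=c(R^0_{\rm l})$. In a round, lowering $\rho$ reduces $K$ by $\delta(r-\sigma)$. Each light move raises $K$ by $\chi(X)\le2\delta\sigma$, so the light moves of the round add at most $\delta r+2\delta\sigma$. Thus $K\le c(R^0_{\rm l})+3\sigma$ at all times. Every pair in the slot of $o$ costs at most $c(o)$. By \eqref{eq:start}, the union of $S_0$, all light moves, and at most one pair from each slot is feasible.

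The probabilities in a slot sum to at most $1$. Indeed, the slot receives $\delta$ per round, except that it may receive $1-(t-1)\delta$ in some round $t$ and nothing afterwards. Fix a slot, whose pairs $x$ have probabilities $p_x$. Let $H(Y)$ be the expectation of $f(\mathbf X)$ given that this slot contributes the set $Y$. Since $H$ is submodular,
$$F\le H(\varnothing)+\sum_xp_x\big(H(\{x\})-H(\varnothing)\big)\le\max_{|Y|\le1}H(Y).$$
So we can fix the contribution of the slot to at most one pair without lowering the expectation. Doing this for one slot after another proves the claim.

\emph{Step 4: conclusion.} The claim gives $F\le\OPT\le1$ throughout. A light move raises $F$ by at least $1/(2J)$, so there are at most $2J$ light moves, and every round ends. There are at most $NL$ heavy moves. The final node thus has length at most $D$, and the algorithm visits it. There $\rho=0$, so $\Psi=F$. The bounds \eqref{eq:round} sum to at least $-5\delta$ over the $N$ rounds. By \eqref{eq:start} and \eqref{eq:norm}, the algorithm records a feasible solution of value at least
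\[F\ge\alpha_k\OPT-7\delta\ge(\alpha_k-84\delta)\OPT\ge(\alpha_k-\eps)\OPT.\qedhere\]
\end{proof}

\subsection{All $k$}\label{sec:opt}

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $0<\eps<\frac12$. Non-negative monotone $k$-submodular maximization under a knapsack constraint has a deterministic algorithm with ratio $\min\{1-\frac1e,\frac k{2k-1}\}-\eps$ that makes
$$O\big(nk\,\eps^{-2}\log\tfrac1\eps\big)+2^{\poly(1/\eps)}\,n$$
queries. For fixed $\eps$ this is $O(nk)$, uniformly in $k$, the costs and the budget.
\end{theorem}
\begin{proof}
If $k\ge1/\eps$, then $\alpha_k\le\frac12+\frac1{2k}\le\frac12+\frac\eps2$, and we apply Theorem \ref{thm:half} with $\eps/2$. If $k<1/\eps$, we apply Theorem \ref{thm:small}.
\end{proof}

Known lower bounds show that the ratio is optimal. For every fixed $k\ge2$ and $\eps>0$, the ratio $\frac k{2k-1}+\eps$ requires exponentially many queries, even for randomized algorithms and without a constraint \cite[Theorem 1.1]{Che26}. The ratio $1-\frac1e+\eps$ requires superpolynomially many queries for a monotone submodular function $h$ under a cardinality constraint \cite{NW78}, and this carries over to every $k$ through $f(S)=h(U(S))$. A standard hiding argument shows that the number of queries is optimal as well.

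\begin{proposition}
Let $0<\eta\le\frac12$. A randomized algorithm with expected ratio $2\eta$ makes at least $\eta(\eta nk-1)$ queries in the worst case.
\end{proposition}
\begin{proof}
Take unit costs and $B=1$. For $z\in V\times[k]$, let $f_z(S)=\min\{1,\eta|S|+\mathbf 1[z\in S]\}$, and let $f_0(S)=\min\{1,\eta|S|\}$. These functions are monotone and orthant submodular. Under $f_z$, the solution $\{z\}$ has value $1$, and every other feasible solution has value at most $\eta$. Fix the random bits of an algorithm with at most $q$ queries. It behaves on $f_z$ as on $f_0$, unless $z$ lies in a solution of size below $1/\eta$ that it queries on $f_0$. So it returns $\{z\}$ for at most $q/\eta+1$ choices of $z$. Averaging over $z$ and the random bits gives $2\eta\le\eta+(q/\eta+1)/(nk)$.
\end{proof}

\section{Discussions}

The analysis of \cite{TWC22} multiplies two losses: a factor $1-\frac1e$ for choosing the items and a factor $\frac12$ for choosing their indices. Inequality \eqref{eq:phi} explains why only the worse of the two optimal factors has to be paid. Its parameter $\theta$ is the probability that the item under consideration belongs to the optimal solution. At $\theta=0$ the item uses up budget but destroys no optimal pair, which leads to $1-\frac1e$. At $\theta=1$ it may destroy an optimal pair, but the cost of that pair is released, which leads to $\frac k{2k-1}$. Lemma \ref{lem:rate} serves all values of $\theta$ at once.

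The proof of Theorem \ref{thm:half} also applies to plain Greedy+Max, which repeatedly adds the densest pair that fits and tries every one-pair extension of every prefix. If its final greedy solution contains all items of $T$, Lemma \ref{lem:greedy} gives the ratio $\frac12$. Otherwise Case 2 applies with $S=\varnothing$, $\delta=0$, and $\tau$ equal to the density of the last pair of $P'$. So the ratio $\frac12$, with no loss of $\eps$, needs only $O(n^2k)$ queries, compared with $O(n^3k^2)$ in \cite{Wan25}.

For $k=2$, the loss of $\eps$ in Theorem \ref{thm:main} is unavoidable, since a deterministic algorithm with ratio exactly $1-\frac1e$ needs $\Omega(n^{4/3})$ queries already for submodular functions \cite{JCZ26}. We do not know whether $O(nk)$ queries suffice for the exact ratio $\frac k{2k-1}$ when $k\ge3$. Finally, the constant in Theorem \ref{thm:small} is far too large for practical use. We leave open whether the ratio $\alpha_k-\eps$ is attainable with $nk\cdot\poly(1/\eps)$ queries.

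\end{document}
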